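# Wind Comparison and Worst-Case Wind Profiles for Optimal Idle Descents under Bounded Shear

Claude

*Autonomous unpublished manuscript*

The minimum cost of an en route idle descent is studied as a function of the whole wind profile. The model is that of Park and Clarke, with altitude-dependent along track and cross winds, a free top of descent, and limits on speed, descent rate and flight path angle. We ask which winds make the optimal descent cheaper. Our assumptions are explicit bounds on drag, cost rate, wind and shear; in particular, the speed limits can be flown and net drag does not decrease with airspeed. Under them, we prove that more tail wind and less cross wind lower the optimal cost whenever the wind at the meter fix is unchanged. Both effects reverse for increments concentrated at the meter fix. Hence, among forecast errors of bounded size and shear, the worst is never a uniform head wind. It is a full head wind and a full cross wind, each relaxed at the largest allowed rate in a layer above the fix. The search over profiles thus reduces exactly to two numbers. These results hold for finite wind changes and need no knowledge of the switching structure. The assumptions are verified for a class of transport aircraft models.

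## Nomenclature

| | | |
|---|---|---|
| $c,\ w$ | = | Cross wind magnitude, tail wind |
| $d$ | = | Drag minus idle thrust, per unit mass |
| $F,\ f$ | = | Cost per time in cruise, in idle descent |
| $G$ | = | Ground speed |
| $J^*$ | = | Optimal cost |
| $K$ | = | Cruise cost per distance |
| $t_{cr},\ t_A$ | = | Cruise time, total flight time |
| $V,\ U$ | = | True airspeed, its along track component |
| $z,\ Z$ | = | Height lost since cruise, its value at the meter fix |
| $\theta$ | = | Time to go to the meter fix |
| $\mu$ | = | Scaled adjoint variable of the ground speed |
| $\tau$ | = | Reciprocal of the descent rate |
| $(\ )'$ | = | Total derivative with respect to $z$ |

## I. Introduction

A Continuous Descent Arrival (CDA) saves fuel and emissions by keeping the engines at idle from the Top of Descent (TOD) onward. Its cost depends on the wind at every altitude, and that wind is forecast with some error. To bound the cost, one needs to know which of two wind profiles is the less favorable.

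Wind effects on optimal descents have mostly been examined within small families of profiles. Chakravarty [1] studied the sensitivity of fuel optimal trajectories to wind, and Williams [2] computed the fuel penalties of mismodeled winds. Franco et al. [3] analyzed maximum range descents in an altitude-dependent along track wind. Park and Clarke [4] added cross wind, flight envelope constraints and emission costs, and constructed trajectories satisfying the necessary conditions. In their examples a uniform tail wind saves fuel, while shear hardly moves the TOD when the cruise wind is fixed. However, such examples do not order general profiles.

Sensitivity methods handle more general perturbations. Weighting the wind at each altitude by adjoint variables goes back to exterior ballistics [5]. Jackson et al. [6] analyzed the sensitivity of predicted air traffic trajectories, and Dalmau et al. [7] used parametric sensitivities to update optimal descents. However, these calculations are local to a nominal trajectory. It is also well known that wind shear changes the energy of a gliding aircraft [8]. A layer of tail wind therefore has competing effects: it carries the aircraft forward, removes airspeed on entry, and returns airspeed on exit.

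This paper determines the net effect for the constrained problem of [4], under the assumptions of section II.C. The weight of the tail wind is favorable throughout the descent, except for one point mass of the opposite sign at the meter fix. This gives a comparison theorem for the global optimum and the exact form of the worst and best winds. To our knowledge, neither result has appeared before. The argument uses the link between value functions and multipliers developed by Clarke and Loewen [9]. The main new step is to establish the signs along every optimal trajectory.

Section II states the problem and the assumptions. Section III analyzes the adjoint variable. Section IV proves the comparison theorem and derives the extremal winds. Section V gives numerical examples, and section VI concludes.

## II. Optimal Control Problem Formulation

### A. Flight Dynamic Model and Constraints

The aircraft cruises at true airspeed $V_0$ and then descends at idle along a prescribed track. Its descent rate is bounded away from zero, so we use $z\in[0,Z]$ as the independent variable and put $\tau=dt/dz$. A wind is a pair $W=(w,c)$ of Lipschitz functions of $z$ with $c\ge0$. Since the heading cancels the cross wind,

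$$U=\sqrt{V^2-c^2},\qquad G=U+w .$$

The equations of motion of [4] become

$$VV'=g-Vd\,\tau-Uw'+cc', \tag{1}$$

where $d=d(V,z)$. In terms of the ground speed, the shear terms disappear:

$$UG'=g-Vd\,\tau . \tag{2}$$

The descent rate lies in $[r_{min},r_{max}]$ with $r_{min}>0$, and the flight path angle lies in $[-\bar\gamma,0]$. Equivalently, for a measurable control $u\in[0,1]$,

$$\tau=u\,\tau_{sh}+(1-u)\,\tau_{st}(V),\qquad \tau_{sh}=\frac1{r_{min}},\quad \tau_{st}(V)=\max\Big\{\frac1{r_{max}},\frac1{V\bar\gamma}\Big\}. \tag{3}$$

An arc is *shallow* if $u=1$ and *steep* if $u=0$. The calibrated airspeed (CAS) limits, Mach limits and boundary conditions take the form

$$V_{min}(z)\le V\le V_{max}(z),\qquad V(0)=V_0,\quad V(Z)=V_f , \tag{4}$$

with Lipschitz limits $V_{min}<V_{max}$. A descent satisfying Eqs. (2)–(4) is *admissible*.

### B. Environmental Cost Index

Let $R$ be the distance from the initial point to the fix. Let $F>0$ and $f(V,z)\ge0$ be the rates of fuel burn, or of an emission, in cruise and at idle. The functions $d$ and $f$ are $C^1$ near the envelope. With $K=F/G(0)$, the cost of [4] is

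$$J=KR+\int_0^Z (f-KG)\,\tau\,dz . \tag{5}$$

Its infimum over admissible descents is $J^*(W)$. Note that $K$ depends on the cruise wind. We write

$$t_{cr}=\frac{R-\int_0^ZG\tau\,dz}{G(0)},\qquad \theta(z)=\int_z^Z\tau\,dz,\qquad t_A=t_{cr}+\theta(0),$$

and define a speed $k$ and a time $Q$ by

$$k=\frac fK,\qquad Q=\frac{(G-k)\,U}{Vd}. \tag{6}$$

### C. Assumptions

Let $\mathcal W$ be a convex set of uniformly bounded, uniformly Lipschitz winds. The following conditions are assumed for every wind in $\mathcal W$ **throughout sections III and IV**. Strict inequalities hold with a uniform margin, and conditions on derivatives hold almost everywhere (a.e.).

**A1 (boundary data).** The speeds $V_0$ and $V_f$ lie strictly between the limits. An admissible descent exists, and none is entirely shallow or entirely steep. Optimal descents have $t_{cr}\ge0$.

**A2 (the limits can be flown).** On each limit $V=V_b(z)$,

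$$\tau_{st}(V_b)<\frac{g-V_bV_b'-Uw'+cc'}{V_b\,d}<\tau_{sh}. \tag{7}$$

**A3 (drag and cost).** In the envelope,

$$c<V,\quad 0<d\le g\bar\gamma,\quad d_V\ge0,\quad d\,c^2<g\,r_{min}V,\quad k<G,\quad 0\le k_V<1, \tag{8}$$

where the subscript $V$ denotes a partial derivative.

**A4 (lower limit).** Along $V=V_{min}(z)$,

$$Uk'+(G-k)\Big[U\Big(\ln\frac{Vd}{U}\Big)'+\max\{G',0\}\Big]<g . \tag{9}$$

**A5 (final deceleration).** There is $\mu_*>0$ such that $Q(z_a)-\theta(z_a)\ge\mu_*$ for every shallow arc on $[z_a,Z]$ that stays in the envelope and ends at $V_f$. The case $z_a=Z$ is included.

Condition A2 is the assumption of [4] that the control limits are inactive on boundary arcs. The inequality $k<G$ says that idle flight costs less per distance than cruise. None of the conditions prescribes a switching structure. Below, $M$ denotes constants depending only on the problem data and $\mathcal W$.

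## III. Analysis of the Optimal Trajectory

### A. Existence

**Lemma 1.** *Let $W_j\to W$ uniformly in $\mathcal W$, and take an admissible descent for each $W_j$. Along a subsequence, $G_j$ converges uniformly and $u_j$ converges weakly\* to an admissible descent for $W$, and the costs converge. Hence $J^*$ is attained and is lower semicontinuous.*

*Proof.* By Eq. (2), the $G_j$ are uniformly Lipschitz, and the $u_j$ are bounded. This gives the subsequence. Both $G'$ and the integrand of Eq. (5) are affine in $u$, with coefficients continuous in $(z,G,w,c,K)$. Their integrals therefore pass to the limit, as do the constraints (4). $\square$

### B. Necessary Conditions

Fix $W^0,W^1\in\mathcal W$. Put $\Delta=(\Delta w,\Delta c)=W^1-W^0$, $W^s=W^0+s\Delta$ and $j(s)=J^*(W^s)$. Along a descent in the wind $W^s$, let

$$\delta(z)=\Delta w-\frac{c\,\Delta c}{U}.$$

This is the derivative of $G$ with respect to $s$ at fixed airspeed.

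We use the nonsmooth minimum principle [10, Theorem 9.3.1] in the following form. Suppose a process minimizes $g_0(x(0))+\int L\,dz$ subject to $x'=\Phi(z,x,u)$, $u\in[0,1]$, $h(z,x)\le0$ and a closed endpoint constraint. Suppose the data are continuous and locally Lipschitz in $x$, uniformly in $(z,u)$, that $g_0$ is $C^1$, and that $h_x$ is continuous near the active points. Then there exist $\lambda\ge0$, a measure $\nu\ge0$ supported where $h=0$, and a costate $p$ of bounded variation, not all zero, such that:

- $u$ minimizes $H=\lambda L+p\cdot\Phi$ a.e.;
- $-dp\in\partial_xH\,dz+h_x\,d\nu$, where $\partial_x$ is the Clarke gradient;
- $(-p(0)-\lambda\nabla g_0,\ p(Z))$ is normal to the endpoint set.

**Lemma 2.** *Let $\psi$ be $C^1$, and let $s$ minimize $j-\psi$ on $[s_0,s_1]\subset[0,1]$. Take any optimal descent for $W^s$. There exist $\lambda\ge0$, a function $\mu$ of bounded variation, and a measure $\eta=\eta_+-\eta_-$, not all zero, with the following properties. The measures $\eta_+,\eta_-\ge0$ are supported where $V=V_{max}$ and $V=V_{min}$, respectively, and*

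$$d\mu=\Big(-\lambda\tau+\frac{\mu G'}U+B\Big)dz+d\eta, \tag{10}$$

$$B=\lambda\frac UV k_V\tau+\mu\tau\Big(\frac dV+d_V\Big)+(\mu-\lambda Q)\,\xi\,d , \tag{11}$$

$$u=0\ \text{ a.e. where }\mu>\lambda Q,\qquad u=1\ \text{ a.e. where }\mu<\lambda Q . \tag{12}$$

*Here $\xi\in(1-u)\,\partial\tau_{st}(V)$. Moreover, $\lambda\psi'(s)\le I$ if $s<s_1$, and $\lambda\psi'(s)\ge I$ if $s>s_0$, where $\psi'=d\psi/ds$ and*

$$-\frac IK=(\lambda t_{cr}+\mu(0))\,\delta(0)-\mu(Z)\,\delta(Z)+\int\Delta w\,(d\mu+\lambda\tau\,dz)-\int\frac{c\,\Delta c}U\,(B\,dz+d\eta). \tag{13}$$

*Proof.* Treat $s$ as a constant second state and minimize $J-\psi(s)$. Thus $x=(G,s)$ and $g_0=K(s)R-\psi(s)$, with $U=G-w^s$ and $V=\sqrt{U^2+(c^s)^2}$. The speed limits become $G_{min}(z,s)\le G\le G_{max}(z,s)$, and we take $h=\max\{G_{min}-G,\ G-G_{max}\}$.

Write the costates as $(-K\mu,p_s)$ and the measure as $K(\eta_++\eta_-)$, with $K$ evaluated at the minimizer. The coefficient of $\tau$ in $H$ is $K(Vd/U)(\mu-\lambda Q)$, which gives Eq. (12). The chain rule gives

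$$H_G=K\Big(-\lambda\tau+\frac{\mu G'}U+B\Big),$$

$$H_s=-\lambda K_sG\tau-K\Big(\frac{\mu G'}U+B\Big)\Delta w+KB\,\frac{c\,\Delta c}U ,$$

with the same $\xi$ in both, and $K_s=-K\delta(0)/G(0)$. The first formula gives Eq. (10). The $s$-derivative of an active ground speed limit is $\delta$, so

$$dp_s=-H_s\,dz+K\delta\,d\eta .$$

The endpoints lie on curves with tangents $(\delta(0),1)$ and $(\delta(Z),1)$. Transversality at $Z$ gives $p_s(Z)=K\mu(Z)\delta(Z)$. Transversality at $0$ says that

$$\lambda\,(K_sR-\psi'(s))-K\mu(0)\delta(0)+p_s(0)$$

is nonnegative if $s<s_1$ and nonpositive if $s>s_0$. Integrating the equation for $p_s$ shows that this expression equals $I-\lambda\psi'(s)$. Finally, if $\lambda$, $\mu$ and $\eta$ all vanished, so would $p_s$, which is excluded. $\square$

### C. Boundary Arcs and Continuity of the Adjoint Variable

Continuity of the adjoint variables at regular junctions is known [11]; see [4, 12] for aircraft problems. We need it for an arbitrary contact set, together with a uniform bound.

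**Lemma 3.** *In Lemma 2 we have $\lambda>0$. With the normalization $\lambda=1$, the function $\mu$ is Lipschitz and $|\mu|+|\mu'|\le M$. It equals $Q$ wherever a speed limit is active, and it equals $Q$ at one point at least.*

*Proof.* Put $\phi=\mu-\lambda Q$, and let $C$ be the contact set. By A1, $C$ is a compact subset of $(0,Z)$. By Eqs. (1) and (7), near a contact with a limit $V_b$, the difference $V-V_b$ strictly decreases on shallow arcs and strictly increases on steep arcs.

Consider a contact $z$ with the lower limit. If $\phi(z^+)<0$, the descent is shallow just after $z$ and violates the limit. If $\phi(z^-)>0$, it is steep just before $z$ and arrives from below the limit. Thus $\phi(z^-)\le0\le\phi(z^+)$. By Eq. (10), the jump of $\phi$ is $-\eta_-(\{z\})\le0$, so both one-sided values are zero. At the upper limit all three inequalities are reversed, with the same conclusion. Therefore $\phi$ is continuous and vanishes on $C$.

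The function $\phi$ has a zero, since otherwise Eq. (12) would contradict A1. Because $Q$ is uniformly Lipschitz along admissible descents, Eq. (10) gives $|\phi'|\le M(\lambda+|\phi|)$ off $C$. Gronwall's inequality, started at the nearest zero, yields

$$|\phi|\le\lambda\,(e^{MZ}-1).$$

If $\lambda=0$, then $\mu=0$ and hence $\eta=0$, which is excluded. So we may take $\lambda=1$. Then $\phi$ is uniformly Lipschitz on the components of $[0,Z]\setminus C$ and zero on $C$. It is therefore Lipschitz on $[0,Z]$. $\square$

From now on $\lambda=1$, and we call $\mu$ a *multiplier* of the descent. By Eq. (10), $\eta$ has a bounded density $\eta'$. Define the along track and cross wind weights

$$\alpha=\tau+\mu',\qquad \beta=\alpha-\frac{\mu G'}U=B+\eta' . \tag{14}$$

### D. Sign of the Wind Weights

**Lemma 4.** *Every multiplier satisfies $\mu>0$ on $[0,Z]$ and $\mu(Z)\ge\mu_*$. Furthermore, $0<\alpha\le M$ and $0<\beta\le M$ a.e.*

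*Proof.* The upper bounds follow from Lemma 3. We first show that

$$\alpha>0\ \text{ and }\ \beta>0\quad\text{a.e. where }\mu>0 . \tag{15}$$

On the set where $V=V_{min}$ we have $\mu=Q$. At almost every point of this set, derivatives along the descent agree with those along the limit. Equations (2) and (6) then give

$$\alpha=\tau+Q'=\frac1{Vd}\Big[g-Uk'-(G-k)\,U\Big(\ln\frac{Vd}U\Big)'\Big].$$

By Eq. (9), $\alpha>Q\max\{G',0\}/U$, so both weights are positive.

Off this set, $\eta'\ge0$ and thus $\beta\ge B$. If $(\mu-Q)\xi=0$, then Eqs. (2), (8) and (11) give

$$\beta\ge\frac{\mu\tau d}V>0,\qquad \alpha\ge\frac{\mu\tau d}V+\mu\,\frac{g-Vd\,\tau}{U^2}=\frac\mu{U^2}\Big(g-\frac{\tau d\,c^2}V\Big)>0 .$$

If $(\mu-Q)\xi\ne0$, then $u<1$, so Eq. (12) forces $\mu>Q$ and $u=0$. Since $\xi\neq0$, we also have $\tau=1/(V\bar\gamma)$ and $\xi\ge-\tau/V$. Hence

$$\beta\ge\frac{\mu\tau d}V-\frac{(\mu-Q)\,\tau d}V=\frac{Q\tau d}V>0 .$$

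In this case $UG'=g-d/\bar\gamma\ge0$, so $\alpha\ge\beta$. This proves Eq. (15).

Next we bound $\mu(Z)$. If $\mu(Z)\ge Q(Z)$, then A5 with $z_a=Z$ gives $\mu(Z)\ge\mu_*$. Otherwise, let $z_a$ be the last point where $\mu=Q$. The descent is shallow on $[z_a,Z]$. As long as $\mu$ remains positive there, Eq. (15) gives $\mu'\ge-\tau$, and so

$$\mu(z)\ge Q(z_a)-\theta(z_a)\ge\mu_* .$$

Thus $\mu$ cannot reach zero on this arc, and $\mu(Z)\ge\mu_*$.

Finally, $Q$ has a positive lower bound by A3. Where $\mu$ is below this bound, the descent is shallow and no speed limit is active. There Eq. (10) reads

$$\mu'=-\tau\Big(1-\frac UVk_V\Big)+\mu\Big[\frac{g-\tau d\,c^2/V}{U^2}+\tau d_V\Big].$$

The first term is uniformly negative, and the bracket is positive and bounded. Hence, for some $\epsilon>0$, we have $\mu'<0$ a.e. where $\mu<\epsilon$. If $\mu$ were nonpositive at any point, it would remain so up to $Z$. This contradicts $\mu(Z)\ge\mu_*$. Therefore $\mu>0$ everywhere, and Eq. (15) completes the proof. $\square$

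## IV. Wind Comparison and Worst-Case Wind Generation

### A. Comparison of Two Winds

**Theorem 1.** *Under A1–A5, $|J^*(W^1)-J^*(W^0)|\le M\|\Delta\|_\infty$. At every $s\in(0,1)$ where $j$ is differentiable, every optimal descent for $W^s$ has a multiplier such that*

$$\frac{dj}{ds}=-K\Big[(t_{cr}+\mu(0))\,\delta(0)+\int_0^Z\Big(\alpha\,\Delta w-\beta\,\frac{c\,\Delta c}U\Big)dz-\mu(Z)\,\delta(Z)\Big]. \tag{16}$$

*The weights $t_{cr}+\mu(0)$, $\alpha$, $\beta$ and $\mu(Z)$ are positive.*

*Proof.* Given $s_0<s_1$, let $\psi$ be linear with slope $(j(s_1)-j(s_0))/(s_1-s_0)$. The function $j-\psi$ is lower semicontinuous and takes equal values at the two ends. It therefore has a minimizer in $[s_0,s_1)$ and a minimizer in $(s_0,s_1]$. By Lemmas 2 and 3, the slope lies between two values of $I$, and $|I|\le M\|\Delta\|_\infty$. This proves the Lipschitz bound.

Now let $j$ have derivative $q$ at $s$. Choose a continuous nondecreasing $\omega$ with $\omega(0)=0$ and $|j(s+x)-j(s)-qx|\le|x|\,\omega(|x|)$. The function

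$$\psi(s+x)=j(s)+qx-\int_0^{2|x|}\omega(y)\,dy$$

is $C^1$, and $j-\psi$ is minimal at $s$. Lemma 2 gives $q=I$, which is Eq. (16). The signs follow from Lemma 4 and A1. $\square$

**Theorem 2.** *Under A1–A5, the following statements hold for $W^0,W^1\in\mathcal W$.*

*(a) If $w^1\ge w^0$ and $c^1\le c^0$ everywhere, and the two winds agree at the meter fix, then $J^*(W^1)\le J^*(W^0)$. Equality holds only if $W^1=W^0$.*

*There is also $\ell_0\in(0,Z)$, depending only on the data and $\mathcal W$, with the following properties. Suppose the winds differ only in a layer $[Z-\ell,Z]$ with $\ell\le\ell_0$.*

*(b) If $\Delta c=0$ and $0\le\Delta w\le\Delta w(Z)$, then the added tail wind raises the cost:*

$$J^*(W^1)-J^*(W^0)\ge\tfrac12K\mu_*\,\Delta w(Z).$$

*(c) If $\Delta w=0$, $0\le\Delta c\le\Delta c(Z)\neq0$, and $c^0\le2c^0(Z)$ in the layer, then the added cross wind lowers the cost: $J^*(W^1)<J^*(W^0)$.*

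*Proof.* Since $j$ is Lipschitz, it is the integral of its derivative (16).

In case (a), $\delta(Z)=0$, and all other terms in the bracket are nonnegative. If $\Delta\ne0$, the integral is positive for $0<s<1$, because $c^s>0$ wherever $\Delta c<0$.

In cases (b) and (c), $\delta(0)=0$ and $K$ does not depend on $s$. In case (b),

$$\frac{dj}{ds}\ge K(\mu_*-M\ell)\,\Delta w(Z).$$

In case (c), $c^s\le2c^s(Z)$ in the layer, and $U$ is bounded above and away from zero. Hence $c^s\Delta c/U\le M|\delta(Z)|$ there, where $\delta(Z)<0$ for $s>0$. After enlarging $M$,

$$\frac{dj}{ds}\le-K(\mu_*-M\ell)\,|\delta(Z)| .$$

It suffices to choose $\ell_0$ with $M\ell_0\le\mu_*/2$. $\square$

The reversal arises because the meter fix prescribes an airspeed. A tail wind there raises the ground speed that the aircraft must retain on arrival.

### B. Extremal Winds

Let $(\hat w,\hat c)$ be a forecast with $\hat c\ge a_c$. Consider all errors of bounded size and shear:

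$$\mathcal W=\{(\hat w+e,\ \hat c+e_c):\ |e|\le a,\ |e'|\le\sigma,\ |e_c|\le a_c,\ |e_c'|\le\sigma_c\}, \tag{17}$$

where $a,\sigma,\sigma_c>0$ and $a_c\ge0$. The maximum of $J^*$ on this set is the smallest budget that suffices for every wind in it, when the descent is planned for the wind that occurs.

**Theorem 3.** *Suppose the set (17) satisfies A1–A5. Then $J^*$ attains its maximum and minimum on it. Every maximizer has the form*

$$e=\max\{-a,\ b-\sigma(Z-z)\},\qquad e_c=\min\{a_c,\ b_c+\sigma_c(Z-z)\}, \tag{18}$$

*and every minimizer has the form*

$$e=\min\{a,\ b+\sigma(Z-z)\},\qquad e_c=\max\{-a_c,\ b_c-\sigma_c(Z-z)\}, \tag{19}$$

*with $|b|\le a$ and $|b_c|\le a_c$. A maximizer has $b>-a$, and also $b_c<a_c$ if $a_c>0$. In particular, the uniform head wind error is never the worst.*

*Proof.* The set (17) is compact in the uniform norm, and $J^*$ is continuous by Theorem 1. Fix $e(Z)=b$ and $e_c(Z)=b_c$. Among errors with these end values, Eq. (18) gives the pointwise smallest $e$ and the pointwise largest $e_c$. By Theorem 2(a), it is the only maximizer with these end values. In the same way, Eq. (19) is the only minimizer.

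If $b=-a$ in Eq. (18), a small increase of $b$ adds tail wind in a thin layer, with the largest increment at $Z$. By Theorem 2(b), the cost rises. If $b_c=a_c>0$, a small decrease of $b_c$ raises the cost by Theorem 2(c), with the modified wind taken as $W^0$. The condition $c^0\le2c^0(Z)$ holds because $c^0(Z)\ge a_c$ and the layer is thin. $\square$

A bound on the cost over the entire set (17) can thus be generated as follows.

STEP 1. Choose a grid of spacing $\rho$ in the rectangle $|b|\le a$, $|b_c|\le a_c$.

STEP 2. Compute $J^*$ for the wind (18) at each grid point.

STEP 3. Take the largest value. By Theorems 1 and 3, it is within $M\rho$ of the true maximum.

### C. Depth of the Worst-Case Layer

Define $S=\mu-\theta$. Then $S'=\alpha>0$ and $S(Z)\ge\mu_*$. For $\Delta c=0$, integration by parts turns Eq. (16) into

$$\frac{dj}{ds}=K\Big[\int_0^ZS\,\Delta w'\,dz-t_A\,\Delta w(0)\Big]. \tag{20}$$

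Thus the effect of shear changes sign at most once, at the *neutral level* $z_n=\inf\{z:S(z)>0\}<Z$. Added shear that increases the tail wind downward lowers the cost above this level and raises it below.

**Theorem 4.** *Suppose the set (17) satisfies A1–A5 with $a_c=0$, and let $\mathcal W_\varepsilon$ be this set with $(a,\sigma)$ replaced by $(\varepsilon a,\varepsilon\sigma)$. Suppose the forecast $\hat W$ has a unique optimal descent, made of finitely many arcs that are shallow, steep or intermediate ($0<u<1$ a.e.). Suppose also that $V\bar\gamma\ne r_{max}$ a.e. on the steep arcs.*

*Set $\mu=Q$ on the intermediate arcs and at the junctions, and continue $\mu$ along the other arcs by Eq. (10) with $\eta=0$. Then, as $\varepsilon\to0$,*

$$\max_{\mathcal W_\varepsilon}J^*=J^*(\hat W)+\varepsilon K\Big[a\,t_A+\sigma\int_{z_b}^ZS\,dz\Big]+o(\varepsilon),\qquad z_b=\max\Big\{z_n,\ Z-\frac{2a}\sigma\Big\}. \tag{21}$$

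*The uniform head wind error produces only the first term in the bracket, and the second term is positive.*

*Proof.* Take winds $W_j\to\hat W$, with optimal descents and multipliers $\mu_j$. By Lemma 1, continuity of $J^*$ and uniqueness, the descents converge to the optimal descent for $\hat W$. By Lemma 3, a subsequence of $\mu_j$ converges uniformly to some $\tilde\mu$.

If $\tilde\mu\ne Q$ at a point, Eq. (12) fixes $u_j$ at one control limit near that point for large $j$, and the same then holds for $u$. Hence $\tilde\mu=Q$ on intermediate arcs and at junctions between arcs of different types.

By A2, the interior of a shallow or steep arc does not touch a speed limit. On compact subintervals of it, $\eta_j=0$ for large $j$. Also $u_j\to u$ in $L^1$ there, because the weak\* limit is an endpoint of $[0,1]$. The condition $V\bar\gamma\neq r_{max}$ then gives $\xi_j\to\xi$ in $L^1$. Thus $\tilde\mu$ solves the linear equation (10) with $\eta=0$ on the arc. By A1, the arc has a junction at one end at least, so $\tilde\mu=\mu$.

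It follows that $S$, $t_A$ and $K$ converge to their forecast values, uniformly over all winds in $\mathcal W_\varepsilon$, optimal descents and multipliers. The limit $S$ is nondecreasing, with $S(Z)\ge\mu_*$ and $\mu(0)\ge0$. Integrating Eq. (20) gives

$$J^*(\hat w+\varepsilon e,\hat c)=J^*(\hat W)+\varepsilon K\Big[\int_0^ZSe'\,dz-t_A\,e(0)\Big]+o(\varepsilon),$$

uniformly for $|e|\le a$ and $|e'|\le\sigma$.

By Theorem 3, only the errors (18) need be considered. Put $z_1=Z-(a+b)/\sigma\in[Z-2a/\sigma,Z]$. If $z_1\ge0$, the bracket equals $a\,t_A+\sigma\int_{z_1}^ZS\,dz$. If $z_1<0$, it is smaller than for $z_1=0$, since $e'$ is unchanged and $e(0)$ is larger. As $S$ is nondecreasing, the maximum occurs at $z_1=z_b$. $\square$

If the neutral level lies inside a singular or boundary arc, it is the point where the time to go equals $Q$. It can then be read from the nominal trajectory.

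## V. Numerical Example

### A. Verification of the Assumptions

We use the boundary conditions and control limits of [4]. The descent runs from 265 kt CAS at 35,000 ft to 250 kt CAS at 13,000 ft in the standard atmosphere. In SI units,

$$Z=6706,\quad V_0=231.8,\quad V_f=155.3,\quad r_{min}=2.54,\quad r_{max}=25,\quad\bar\gamma=0.1047 .$$

We take CAS limits of 220 and 280 kt; the upper one is lower than in [4]. Then $135\le V\le245$, $V_{max}(Z)\le175$, and $-0.015\le V_b'\le-0.006$ on both limits. The range $R$ is taken long enough to contain the descent.

Consider all winds with $|w|\le30$, $c\le30$ and $|w'|,|c'|\le0.01$, a shear of about 6 kt per 1000 ft. Consider any aircraft and cost for which

$$0.55\le d\le0.75,\qquad d_V\ge0,\qquad 0\le k\le70,\qquad 0\le k_V\le0.5,$$

with $k'\le0.005$ and $(\ln d)'\le5\times10^{-5}$ along the lower limit. The five conditions are checked as follows.

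- **A3** follows by substitution, using $U\ge131$ and $G\ge101$.
- **A2.** The numerator in Eq. (7) lies in $[8.5,16.3]$. The descent rate that holds a limit therefore lies between $4.5$ and $0.089V\le22$, strictly inside the allowed range.
- **A4.** On the lower limit, $U(\ln(V/U))'=(cc'-c^2V'/V)/U\le0.0031$ and $G'\le0.0063$. The left side of Eq. (9) is at most $1.23+275\times0.022<7.3$.
- **A5.** On a shallow arc, Eq. (1) gives $dV/dt\le-0.33$, so the arc loses at most 850 m of height. If it ends at the fix, it starts at a speed $V\in[155.3,188]$ and lasts at most $(V-155.3)/0.33$. At its start, $U\ge0.98V$ and $Q\ge1.28V-131$. Thus $\mu_*=10$ suffices.
- **A1.** No shallow arc covers the whole descent. On steep arcs $V'\ge-0.0012$, so no steep arc joins $V_0$ to $V_f$. The shallow arc from the initial state meets the lower limit within 850 m. The steep arc integrated backward from the fix meets it within 4300 m. Joining them along the limit gives an admissible descent.

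### B. Wind Effect

For a uniform change of tail wind, Eq. (20) reduces to $dJ^*/dw=-F\,t_A/(V_0+w)$. This relates the fuel and arrival time columns of Tables 3 and 4 in [4]. Applying the trapezoidal rule between consecutive rows gives the values of $F$ in Table 1. For each aircraft they agree to within 0.6%.

**Table 1. Cruise fuel flow (kg/s) implied by Eq. (20) and the data of [4]**

| Wind interval (m/s) | −30 to −10 | −10 to 0 | 0 to 10 | 10 to 30 |
|---|---|---|---|---|
| B737-500 | 0.655 | 0.655 | 0.659 | 0.656 |
| B767-400 | 1.334 | 1.338 | 1.338 | 1.335 |

### C. Wind Shear Effect

The figures in this subsection are estimates and are not used in any proof. We take $c=0$, treat $d$ and $k$ as constants, and replace $\mu$ by $Q$. The still air B737-500 data in [4] give $K\approx2.83$ g/m, $d\approx0.64$ m/s² and $k\approx47$ m/s. Equation (2) then yields

$$S(z)\approx\frac1d\Big[G(Z)-k-g\int_z^Z\frac{dz}V\Big].$$

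The weight at the fix is about 170 s, so each m/s of tail wind concentrated there costs about 0.5 kg of fuel. The neutral level is about 1.7 km above the fix. For $a=10$ m/s and $\sigma=0.01$ s⁻¹, the second term of Eq. (21) adds about 4 kg to the 30 kg caused by a uniform head wind.

The weight at the fix also suggests why shear hardly moved the TOD in [4]. For a fixed airspeed schedule and constant $d$, the descent length is

$$\int_0^ZG\tau\,dz=\frac1d\Big[gZ+g\int_0^Z\frac wV\,dz+\frac{G(0)^2-G(Z)^2}2\Big].$$

A linear increment $\Delta w=bz/Z$ changes this, to first order, by

$$\frac bd\Big[\frac gZ\int_0^Z\frac zV\,dz-G(Z)\Big].$$

In still air the two terms are about 195 and 155 m/s, so roughly four fifths of the drift is canceled. The cancellation relies on $gZ$ being close to $2VG(Z)$, and should not be expected for much shorter or deeper descents.

## VI. Conclusion

We determined how the optimal cost of an idle descent is ordered by the wind profile, under assumptions A1–A5. With the wind at the meter fix held fixed, tail wind is favorable and cross wind is unfavorable at every other altitude. The meter fix carries a point weight of the opposite sign. For forecast errors of bounded size and shear, the worst and best winds therefore lie in explicit two-parameter families, and a uniform head wind always underestimates the worst cost. When the nominal optimal descent is unique and has the arc structure of Theorem 4, the gap is given to first order by one integral along it.

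The analysis assumes that the descent is optimized for the actual wind. It does not cover guidance in a wind that is discovered after the TOD, or costs for which idle flight is more expensive per distance than cruise.
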